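# The Price of Voting in Two-View Maximum Margin Learning: the Sharp Exponent 4/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-supervised machine SVM_2K of Szedmak and Shawe-Taylor classifies by a vote of two signs, while its error bound concerns the sign of the average of the two functions. We determine how much of this bound passes to the vote, and hence to each view used alone. Let $r\le1$ bound the expected Rademacher complexity of the averaged class on $m$ labeled cases, and let $D$ bound the mean absolute disagreement. Apart from the usual confidence term, the error of the vote exceeds the mean training slack by $O(r+\min\{D,\,rD^{-1/4}\})$, which is $O(r^{4/5})$. When the feature norms are unrestricted, this is optimal for every $D$ and every $r\ge100/\sqrt m$. The hard margin solution itself attains the order $r^{4/5}$, on separable data with a sufficiently large unlabeled sample. If the disagreement is measured by any power $q>1$, such as the square, no bound in $r$ and $D$ alone tends to zero with $r$.

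## 1 Introduction

Unlabeled data can shrink a class of learning functions by forcing two views of the input to agree, an idea that goes back to Blum and Mitchell [3]. Szedmak and Shawe-Taylor [1] realize it with two coupled SVMs $f_1,f_2$ and measure the gain by a Rademacher complexity. Their decision function is the vote $\frac12\sum_k\operatorname{sign}f_k$. Their theorem, and the reduced complexity they report, concern the average $\frac12\sum_kf_k$.

We ask how far that theorem can be strengthened to cover the vote. Equivalently, we ask what the reduced complexity guarantees for $f_1$ and $f_2$ separately, which matters whenever only one view is available at test time. Three lines of work are related.

**Complexity of the averaged class**, introduced for absolute disagreement by Farquhar et al. [2] and used in [1]. For squared disagreement it was determined by Rosenberg and Bartlett [4]; see also Sindhwani and Rosenberg [5] and the survey [6]. These results bound the error of the average.

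**Bounds for the individual views**, obtained by other means: canonical correlations in Kakade and Foster [7], an information theoretic assumption in Sridharan and Kakade [8], and stability in Wang [9].

**Lower bounds from many rare points**, as in Ehrenfeucht et al. [12] and Devroye and Lugosi [13]. We borrow this device. The new step is to hide the rare points from the averaged class.

From the complexity $r$ of the averaged class, the only guarantee for the vote that we know of is the immediate $r+D/2$. It does not vanish as the labeled sample grows. We prove one that does, and show that it is optimal up to a constant factor. In particular, the bound of [1] cannot be extended unchanged to the vote. It can be of order $m^{-1/2}$ while both functions returned by SVM_2K have error of order $m^{-2/5}$.

Section 2 fixes the framework. Section 3 proves the upper bound and states its limits, and Section 4 constructs the examples. Appendix A states the published tools, and Appendix B computes the complexity of the examples.

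## 2 Optimization Framework

An input $x=(x^1,x^2)$ and its label $y\in\{-1,1\}$ follow an unknown distribution. We receive $m$ labeled cases and $m_U$ unlabeled inputs $u_i$, all independent. The maps $\phi_1,\phi_2$ send the views into bounded subsets of separable Hilbert spaces, and $f_k(x)=\langle w_k,\phi_k(x^k)\rangle+b_k$. SVM_2K solves

$$
\begin{aligned}
\min\quad&\frac12\sum_k\|w_k\|^2+\sum_kC_k\sum_i\xi_{ki}+C_\eta\sum_{i=1}^{m_U}|f_1(u_i)-f_2(u_i)|\\
\text{s.t.}\quad&y_if_k(x_i)\ge1-\xi_{ki},\qquad\xi_{ki}\ge0,\qquad k=1,2,\quad i=1,\dots,m.
\end{aligned}\tag{1}
$$

The *hard margin* problem fixes $\xi=0$. Its solutions are also those of (1) once $C_1,C_2$ exceed its Lagrange multipliers.

For $C,D>0$ let $\mathcal H_k=\{f_k:\|w_k\|^2+b_k^2\le C^2\}$, and put

$$
\mathcal P_{C,D}=\{(f_1,f_2)\in\mathcal H_1\times\mathcal H_2:\mathbb E|f_1-f_2|\le D\},\qquad
\mathcal F_{C,D}=\Big\{\frac{f_1+f_2}2:(f_1,f_2)\in\mathcal P_{C,D}\Big\}.
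$$

We write $f$ for the average of a pair. With independent uniform signs $\sigma_i$, the Rademacher complexities are normalized as in [1]:

$$
\hat R_m(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\Big|\frac2m\sum_i\sigma_if(x_i)\Big|,\qquad R_m(\mathcal F)=\mathbb E\,\hat R_m(\mathcal F).
$$

Let $\operatorname{err}(g)=\mathbb P(yg(x)\le0)$. The error of the vote and the mean slack are

$$
\operatorname{err}_V=\frac12\sum_k\operatorname{err}(f_k),\qquad
\bar\xi=\frac1{2m}\sum_{k,i}\big(1-y_if_k(x_i)\big)_+ .
$$

If neither $f_k$ vanishes, $\operatorname{err}_V$ is the error of the vote with ties broken by a fair coin. The error with every tie counted as a mistake lies between $\operatorname{err}_V$ and $2\operatorname{err}_V$, and so does $\max_k\operatorname{err}(f_k)$. Breaking ties by $\operatorname{sign}f$ simply returns the averaged classifier.

Theorem 1 of [1] bounds $\operatorname{err}(f)$ by $\bar\xi+\hat R_m(\mathcal F_{C,D})+3\sqrt{\ln(2/\delta)/(2m)}$. The corresponding gap for the vote is

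$$
\Gamma_m(C,D)=\mathbb E\sup_{\mathcal P_{C,D}}\big(\operatorname{err}_V-\bar\xi\big).
$$

Below, $\hat{\mathbb E}$ is the mean over the labeled sample, and $\lesssim$, $\gtrsim$ hide absolute constants.

## 3 Theoretical Foundation

The answer is expressed by the function

$$
\Psi(r,D)=r+\min\{D,\;rD^{-1/4}\}.
$$

The two terms of the minimum meet at $D=r^{4/5}$, so $\max_D\Psi(r,D)=r+r^{4/5}$.

### 3.1 Analyzing the Vote of the Two Views

**Theorem 1.** *There is an absolute constant $K$ with the following property. Fix a distribution, $C,D>0$, $\delta\in(0,1)$ and $r\ge R_m(\mathcal F_{C,D})$. Then $\Gamma_m(C,D)\le K\Psi(r,D)$, and with probability at least $1-\delta$ every pair in $\mathcal P_{C,D}$ satisfies*

$$
\operatorname{err}_V\le\bar\xi+K\,\Psi(r,D)+\sqrt{\frac{\ln(1/\delta)}{2m}} .
$$

We cut the averaged class $\mathcal F=\mathcal F_{C,D}$ into cells of small diameter. Within a cell, the variation of each single view will lie in a multiple of $\mathcal F$.

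**Lemma 2.** *There is an absolute constant $K_1\ge1$ such that, for $L\ge K_1r$, the class $\mathcal F$ has a nonrandom partition into at most $\exp(K_1^2mr^2/L^2)$ cells, with $\mathbb E|f-f'|\le L$ whenever $f,f'$ share a cell.*

*Proof.* Put $U=\sup_{f\in\mathcal F}(\mathbb E-\hat{\mathbb E})|f|$. Then $U\ge0$ because $0\in\mathcal F$, and $\mathbb EU\le r$ by Theorem 7. Hence some sample has $U+\hat R_m(\mathcal F)\le2r$. Fix such a sample.

Apply Theorem 8 to $T=\{(f(x_i))_{i\le m}:f\in\mathcal F\}$ with $\varepsilon=L\sqrt m/8$. Here $\rho(T)\le mr$, so the cover has at most $\exp(64K_0^2mr^2/L^2)$ members. Assign each function to one member containing its vector. Two functions assigned to the same member satisfy

$$
\hat{\mathbb E}|f-f'|\le2K_0r+2\varepsilon/\sqrt m=2K_0r+L/4 .
$$

Since $\mathcal F$ is convex and symmetric, $f-f'\in2\mathcal F$. Therefore $\mathbb E|f-f'|\le\hat{\mathbb E}|f-f'|+2U\le(2K_0+4)r+L/4$. Take $K_1=8K_0+8$. ∎

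*Proof of Theorem 1.* We may assume $r<1$. Let $\ell(s)=\min\{1,(1-s)_+\}$, and attach to each pair the function

$$
h=\tfrac12\ell(yf_1)+\tfrac12\ell(yf_2)-\ell(yf).
$$

Since $|h|\le\min\{1,|f_1-f_2|/2\}$, we have $\mathbb E|h|\le D/2$ and $\mathbb Eh^2\le\min\{1,D\}$.

We shall bound $\sup(\operatorname{err}_V-\bar\xi)$ by a variable $W$ that has mean $\lesssim\Psi(r,D)$ and changes by at most $1/m$ when one labeled case is replaced. McDiarmid's inequality then finishes the proof.

*Case $D\le r^{4/5}$.* We have $\operatorname{err}_V\le\mathbb E\ell(yf)+D/2$. Convexity of the hinge loss gives $\hat{\mathbb E}\ell(yf)\le\bar\xi$. Take $W=D/2+\sup_{\mathcal F}(\mathbb E-\hat{\mathbb E})\ell(yf)$. By Theorem 7, $\mathbb EW\le D/2+r$.

*Case $D>r^{4/5}$.* Take

$$
W=\sup_{\mathcal P_{C,D}}(\mathbb E-\hat{\mathbb E})\,\tfrac12\sum_k\ell(yf_k),\qquad L=K_1\max\{D,D^{3/4}\}.
$$

Then $L\ge D$ and $L\ge K_1r$. Partition the pairs according to the cell of Lemma 2 that contains their average. Let $Z_c$ be the supremum of $(\mathbb E-\hat{\mathbb E})h$ over cell $c$. Theorem 7 gives $\mathbb EW\le r+\mathbb E\max_cZ_c$.

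Fix a pair $(f_1',f_2')$ in a cell, and let $(f_1,f_2)$ be any pair in the same cell. The functions $e_k=(f_k-f_k')/2$ belong to $\mathcal H_k$, and

$$
\mathbb E|e_1-e_2|\le D\le L,\qquad\mathbb E|e_1+e_2|=\mathbb E|f-f'|\le L .
$$

Thus $\mathbb E|e_k|\le L$. It follows that $(D/L)e_k$, paired with the zero function of the other view, belongs to $\mathcal P_{C,D}$. Consequently

$$
f_k-f_k'\in\frac{4L}D\,\mathcal F,\qquad k=1,2 .
$$

Applying Theorem 7 to the three terms of $h$ yields $\mathbb EZ_c\le4Lr/D+r\le5Lr/D$. Inequality (6) of Appendix A and Lemma 2 now give

$$
\mathbb E\max_cZ_c\lesssim\frac{Lr}D+\sqrt{\min\{1,D\}}\;\frac rL+\frac{r^2}{L^2}.
$$

If $D>1$, each term is $\lesssim r$. If $D\le1$, the first two terms are $\lesssim rD^{-1/4}$. The third is at most $r^2D^{-3/2}\le rD^{-1/4}$, because $r<D^{5/4}$. ∎

Theorem 1 can also be used with the empirical complexity. If the functions of $\mathcal F$ are bounded in absolute value by $G$, then $R_m\lesssim\hat R_m+G\ln(1/\delta)/m$ with probability at least $1-\delta$ [14, Lemma A.4], and $\Psi$ increases in $r$.

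### 3.2 Limits of the Bound

No part of $\Psi$ can be improved.

**Theorem 3.** *For every $D>0$, every $m$ and every $r\in[100/\sqrt m,1]$, there are a finitely supported distribution and feature maps, not normalized, with*

$$
R_m(\mathcal F_{2,D})\le r\qquad\text{and}\qquad\Gamma_m(2,D)\gtrsim\Psi(r,D).
$$

The worst case also occurs for the pair that SVM_2K actually returns, even when each view suffices for perfect classification.

**Theorem 4.** *Let $d\ge40^6$ be even, $p=d^{-2/3}$ and $m\ge p^{-5/2}$. There are a finitely supported distribution and feature maps, not normalized, such that*

$$
R_m(\mathcal F_{2,8p})\le600\,p^{5/4}
$$

*and some pair in $\mathcal P_{2,8p}$ has $yf_k\ge1$ almost surely for both $k$. If $m_U$ is large enough in terms of $d$ and $m$, then with probability at least $0.99$ the hard margin problem has the following properties.*

*(a) For every $C_\eta\ge0$, every solution has $\operatorname{err}(f_k)\ge p/12$ for both $k$.*

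*(b) For every $C_\eta\ge8\sqrt d/m_U$, the solution is unique and belongs to $\mathcal P_{2,8p}$. Its average makes no errors, but every classifier that sees only its two signs has error at least $p/12$.*

In (b) the slack is zero and $m^{-1/2}\le p^{5/4}$. By Markov's inequality, for fixed $\delta$ the whole bound of [1] is therefore $O(p^{5/4})$ with probability at least $0.98$, while the vote has error at least $p/12$. The choice $m=\lceil p^{-5/2}\rceil$ gives the orders $m^{-1/2}$ and $m^{-2/5}$ quoted in the introduction. Restricting the weights to the span of the data, as in [1], can only lower the complexity, and the solution lies in that span.

Finally, Theorem 1 depends on the absolute value in (1). For $q>1$, define $\mathcal P^q_{C,D}$ and $\mathcal F^q_{C,D}$ by the constraint $\mathbb E|f_1-f_2|^q\le D^q$.

**Theorem 5.** *For every $q>1$, $D\in(0,1]$ and $m$, there are a finitely supported distribution and feature maps, not normalized, such that $R_m(\mathcal F^q_{2,D})\le14/\sqrt m$, while for every labeled sample some pair in $\mathcal P^q_{2,D}$ has $\bar\xi=0$ and $\operatorname{err}_V\ge\frac14(D/4)^q$.*

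The analysis of [1] allows unnormalized features, and any large reduction of complexity requires them. Indeed, the constants $\pm C$ always belong to $\mathcal F_{C,D}$, so $\hat R_m(\mathcal F_{C,D})\ge C\sqrt{2/m}$. If $\|\phi_k\|\le1$, the class without any agreement constraint has complexity at most $2C\sqrt{2/m}$.

## 4 Examples

Fix an even $d$ with $p=d^{-2/3}\le1/5$, an integer $n\ge1$, and $N=nd$. Divide the indices $1,\dots,N$ into $n$ blocks of size $d$. View 1 *owns* the odd indices and view 2 the even ones.

Both feature spaces are $\mathbb R\times\mathbb R^N$. We write $w_k=(\alpha_k,v_k/\sqrt N)$, so that

$$
\|w_k\|^2=\alpha_k^2+\|v_k\|^2/N .
$$

The restriction of a vector $v$ to block $g$ is denoted by $v^g$.

The label $y$ is a fair sign. The feature vectors are $\phi_k=y\psi_k$, where $(\psi_1,\psi_2)$ is independent of $y$. Thus $yf_k=\langle w_k,\psi_k\rangle+yb_k$. Table 1 specifies $\psi_k$ through this linear form.

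| Type | Probability | Further independent choices | $\langle w_k,\psi_k\rangle$ |
|---|---|---|---|
| Anchor | $(1-p)/2$ | none | $\alpha_k$ |
| Probe | $(1-p)/2$ | uniform block $g$, uniform $t\in\{\pm1\}^d$ | $2\alpha_k+\langle t,v_k^g\rangle/d$ |
| Rare | $p$ | uniform index $j$, a triple $(A,A',B)$ | $A\alpha_k+Bv_{kj}$ if view $k$ owns $j$; otherwise $A'\alpha_k-Bv_{kj}$ |

Table 1: The three types of cases. The law of the triple is chosen below, always with $|A|,|A'|\le3$ and $|B|\le2$.

Put $\bar v=(v_1+v_2)/2$ and $z=(v_1-v_2)/2$. On rare cases each view depends on $\bar v$, but $\bar v$ cancels from the average and only $z$ remains. The probes keep $z$ small. On a probe,

$$
y(f_1-f_2)=2(\alpha_1-\alpha_2)+y(b_1-b_2)+2\langle t,z^g\rangle/d .
$$

By symmetry of $t$ and Khintchine's inequality $\mathbb E|\langle t,z^g\rangle|\ge\|z^g\|/\sqrt2$, its mean absolute value over $t$ is at least $\sqrt2\|z^g\|/d$. Since $(1-p)/2\ge2/5$, every pair satisfies

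$$
\mathbb E\big[\,|f_1-f_2|\,\mathbf 1_{\rm probe}\big]\ge\frac1{2N}\sum_g\|z^g\|.\tag{2}
$$

The probes in turn expose $\bar v$ to the average. The choice $p=d^{-2/3}$ balances the contributions of $\bar v$ and $z$, as Appendix B shows.

**Lemma 6.** *If $N\le m$, then $R_m(\mathcal F_{2,8p})\le100\sqrt{n/m}$.*

### 4.1 Proof of Theorem 3

Let $T$ be a sum of independent symmetric variables with values in $\{0,\pm1\}$, and let $\nu=\mathbb ET^2$. Then $\mathbb ET^4\le\nu+3\nu^2$, and Hölder's inequality gives

$$
\mathbb E|T|\ge\frac{(\mathbb ET^2)^{3/2}}{(\mathbb ET^4)^{1/2}}\ge\frac12\min\{\nu,\sqrt\nu\}.\tag{3}
$$

Put $n_0=\lfloor r^2m/10^4\rfloor\ge1$, so that $r/200\le\sqrt{n_0/m}\le r/100$.

*The term $r$.* Use two identical views with $N=n_0$ and only one type of case,

$$
\langle w_k,\psi_k\rangle=\alpha_k/2+Bv_{kj},
$$

where $j$ and $B\in\{\pm\frac12\}$ are uniform. Here $\|\phi_k\|^2+1\le3n_0/2$, so Cauchy–Schwarz gives $R_m(\mathcal F_{2,D})\le5\sqrt{n_0/m}\le r$.

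Let $T_j$ be the sum of $\operatorname{sign}B$ over the labeled cases with index $j$. Choose $\alpha_k=1$, $b_k=0$ and $v_1=v_2=s$, where $s_j\in\{\pm1\}$ and $s_jT_j=|T_j|$. This pair belongs to $\mathcal P_{2,D}$. It has $\operatorname{err}_V=1/2$ and $\bar\xi=(m-\sum_j|T_j|)/(2m)$. By (3),

$$
\Gamma_m\ge\tfrac14\sqrt{n_0/m}\ge r/800 .
$$

*The second term.* If $D\le r$ or $D>1/5$, then $\Psi(r,D)\le3r$ and we are done. Otherwise let $d$ be the least even integer with $d\ge D^{-3/2}$. Then $d\le3D^{-3/2}\le m$ and $D/3\le p\le D$.

Use Table 1 with $n=\min\{n_0,\lfloor m/d\rfloor\}$ and $(A,A',B)=(\frac12,\frac32,\pm\frac12)$, the sign being fair. Lemma 6 gives $R_m(\mathcal F_{2,D})\le r$.

Define $T_j$ from the rare labeled cases and choose the pair as before. On anchors and probes the views agree and have margin at least 1. On a rare case, the margins of the owner and the other view are $(1,1)$ if $Bs_j>0$, and $(0,2)$ otherwise. Hence $\mathbb E|f_1-f_2|=p\le D$ and $\operatorname{err}_V=p/4$.

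If $Q$ labeled cases are rare, then $\bar\xi=(Q-\sum_j|T_j|)/(4m)$. Since $\mathbb EQ=pm$, inequality (3) with $\nu=pm/N$ gives

$$
\Gamma_m\ge\tfrac18\min\big\{p,\sqrt{pN/m}\big\}=\tfrac18\min\big\{p,\;p^{-1/4}\sqrt{n/m}\big\}.
$$

If $n=n_0$, this is $\gtrsim\min\{D,rD^{-1/4}\}$. Otherwise $N\ge m/2$, and it equals $p/8\ge D/24$. The example with the larger gap proves the theorem. ∎

### 4.2 Proof of Theorem 4

Use Table 1 with $n=\lceil32p^{5/2}m\rceil\le33p^{5/2}m$. Then $32pm\le N\le33pm\le m$, and Lemma 6 gives the stated complexity.

A rare case is *hard* with probability $1/3$, with triple $(-1,3,2)$. Otherwise it is *easy*, with triple $(3,3,2)$.

Consider pairs with $\alpha_k=1$, $b_k=0$ and $v_1=v_2=v\in\{0,1\}^N$. On anchors and probes they agree and have margin at least 1. On rare cases, the margins of the owner and the other view are as follows.

| | Hard | Easy |
|---|---|---|
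| $v_j=0$ | $(-1,3)$ | $(3,3)$ |
| $v_j=1$ | $(1,1)$ | $(5,1)$ |

All these pairs belong to $\mathcal P_{2,4p}$, and their averages make no errors. For $v=(1,\dots,1)$ both views have margin at least 1 everywhere.

Let $M$ be the set of indices of the hard labeled cases. Call the pair with $v=\mathbf 1_M$ the *memorizing pair*. It is feasible for the hard margin problem.

*A good event.* We require three things of the samples.

- Anchors of both labels occur among the labeled cases. This fails with probability at most $2(4/5)^m$.
- $|M|\le pm\le N/32$. By Chernoff's bound this fails with probability at most $e^{-pm/3}\le e^{-d/3}$.
- The frequency of every support point in the unlabeled sample is between $3/4$ and $5/4$ times its probability. The support is finite, so this holds with probability tending to 1 as $m_U\to\infty$.

For large $m_U$ all three hold with probability at least $0.99$. Assume that they do.

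*The memorizing pair minimizes the disagreement.* Take any feasible pair. Let $a_j$ be the $j$th coordinate of $v_k$ for the owner $k$ of $j$, and let $a_j'$ be that of the other view $k'$. The anchors, and then the hard labeled cases, force

$$
\alpha_k\ge1+|b_k|\quad(k=1,2),\qquad a_j\ge1\quad(j\in M).\tag{4}
$$

Put $\beta=|\alpha_1-\alpha_2|+|b_1-b_2|$ and $\gamma=\frac1N\sum_j|a_j-a_j'|$. Let $\hat\Delta$ be the mean of $|f_1-f_2|$ over the unlabeled sample, and let $\hat\Delta^\circ$ be its value for the memorizing pair.

The anchors contribute at least $\frac34\cdot\frac25\cdot\frac\beta2=\frac{3\beta}{20}$ to $\hat\Delta$. By (2) and $\|z^g\|\ge\|z^g\|_1/\sqrt d$, the probes contribute at least $3\gamma/(16\sqrt d)$.

On a hard case with index $j$, the disagreement is

$$
\big|-\alpha_k-3\alpha_{k'}+2(a_j+a_j')+y(b_k-b_{k'})\big|\ \ge\ 4(1-|a_j|)_+-2|a_j-a_j'|-3\beta .
$$

On an easy case it is

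$$
\big|3(\alpha_k-\alpha_{k'})+2(a_j+a_j')+y(b_k-b_{k'})\big|\ \ge\ 4|a_j|-2|a_j-a_j'|-3\beta .
$$

Averaged over the unlabeled sample, the subtracted terms total at most $\frac54p(2\gamma+3\beta)$.

Let $\pi_j$ and $\pi_j'$ be the unlabeled frequencies of the hard and easy cases with index $j$. Then $\pi_j\le\frac{5p}{12N}<\frac p{2N}\le\pi_j'$. Therefore

$$
4\pi_j(1-|a_j|)_++4\pi_j'|a_j|
$$

is at least $4\pi_j$ for $j\notin M$. By (4), it is at least $4\pi_j'$ for $j\in M$. These lower bounds sum to exactly $\hat\Delta^\circ$. Altogether,

$$
\hat\Delta\ge\hat\Delta^\circ+\Big(\frac3{20}-\frac{15p}4\Big)\beta+\Big(\frac3{16\sqrt d}-\frac{5p}2\Big)\gamma\ \ge\ \hat\Delta^\circ+\frac{\gamma}{8\sqrt d},\tag{5}
$$

where the last step uses $d\ge40^6$.

*Part (a).* By (5), a solution has disagreement at least $\hat\Delta^\circ$. Its norm term therefore cannot exceed that of the memorizing pair:

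$$
\alpha_1^2+\alpha_2^2+\frac1N\sum_j(a_j^2+a_j'^2)\le2+\frac{2|M|}N .
$$

By (4), $\sum_ja_j^2\le2|M|\le N/16$. So at most $N/4$ indices have $a_j\ge1/2$, and each view owns at least $N/4$ indices with $a_j<1/2$. On the hard cases with these indices,

$$
yf_k=-\alpha_k+2a_j+yb_k<0 .
$$

Thus $\operatorname{err}(f_k)\ge\frac14\cdot\frac p3$ for both $k$.

*Part (b).* For $j\in M$ we have $a_j^2\ge1$ and $a_j'^2\ge2a_j'-1\ge1-2|a_j-a_j'|$. Hence every feasible pair satisfies

$$
\frac12\sum_k\|w_k\|^2\ge1+\frac{|M|}N-\gamma .
$$

Add $C_\eta m_U\ge8\sqrt d$ times (5). This shows that the memorizing pair is optimal. The optimal weights are unique by strict convexity of the norm term, and (4) then forces $b_k=0$.

On a hard case with $j\notin M$, the owner has sign $-y$ and the other view has sign $y$. Each view owns at least $N/4$ such indices. So each of the patterns $(+,-)$ and $(-,+)$ occurs together with each label with probability at least $p/24$. Any classifier based on the two signs has error at least $p/12$. ∎

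In this example $\mathbb E\|\phi_k\|^2\lesssim n+pN\lesssim p^2m$, so $R_m(\mathcal H_k)\lesssim p$. For the two views, the ordinary SVM bound, which uses no unlabeled data, already has the correct order.

### 4.3 Proof of Theorem 5

Modify Table 1 as follows. Use one block of size $N=2m$, set $p=(D/4)^q$, and make every rare case hard. Give the probes a small probability $\epsilon$, and multiply their feature vectors by $\Lambda=\epsilon^{-(1+1/q)/2}$. The anchors receive the remaining probability.

The memorizing pair has zero slack and $\mathbb E|f_1-f_2|^q\le4^qp=D^q$. At least half of the indices are unseen, so $\operatorname{err}_V\ge p/4$.

Now consider any pair in $\mathcal P^q_{2,D}$. The argument for (2), combined with Jensen's inequality, gives

$$
\epsilon^{1/q}\Lambda\sqrt2\,\|z\|/N\le D .
$$

Since $q>1$, as $\epsilon\to0$ we have $\epsilon^{1/q}\Lambda\to\infty$ and $\epsilon\Lambda\to0$.

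The first limit shows that the term $\pm Bz_j$ in $yf$ on rare cases tends to zero uniformly over the class. The second shows that the contribution of the probes to $R_m$, which is $O(\epsilon\Lambda)$, tends to zero. The rest of $yf$ depends only on $\alpha_1,\alpha_2,b_1,b_2$, and contributes at most $13/\sqrt m$ by step (i) of Appendix B. Choose $\epsilon$ small enough. ∎

## A Appendix: Tools from Rademacher Complexity Theory

All our classes are bounded and separable in the supremum norm, so every supremum can be taken over a countable subclass.

The first tool combines symmetrization and contraction [15, Lemmas 26.2 and 26.9]. It also uses the fact that a fixed shift does not change a one-sided Rademacher average.

**Theorem 7.** *Let $\chi(y,\cdot)$ be 1-Lipschitz for each $y$. For every class $\mathcal G$ and every fixed bounded function $g_0$,*

$$
\mathbb E\sup_{g\in\mathcal G}(\mathbb E-\hat{\mathbb E})\,\chi(y,g(x))\le R_m(\mathcal G-g_0).
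$$

The second is Talagrand's Sudakov minoration for random signs [10, Theorem 4.15]. Let $\mathbb B_1$ and $\mathbb B_2$ be the unit balls of $\ell_1^m$ and $\ell_2^m$.

**Theorem 8.** *There is an absolute constant $K_0$ with the following property. Let $T\subset\mathbb R^m$ be bounded, $\rho(T)=\mathbb E_\sigma\sup_{t\in T}|\sum_i\sigma_it_i|$, and $\varepsilon>0$. Then $T$ is covered by at most $\exp(K_0^2\rho(T)^2/\varepsilon^2)$ translates of $K_0\rho(T)\mathbb B_1+\varepsilon\mathbb B_2$.*

The third is Bousquet's inequality [11].

**Theorem 9.** *Let $Z=\sup_g\hat{\mathbb E}g$ over a countable class with $\mathbb Eg=0$, $|g|\le b$ and $\mathbb Eg^2\le\tau$. For $s>0$, with probability at least $1-e^{-s}$,*

$$
Z\le\mathbb EZ+\sqrt{\frac{2s(\tau+2b\,\mathbb EZ)}m}+\frac{bs}{3m}.
$$

We use it as follows. Let $Z_1,\dots,Z_J$ be suprema of $(\mathbb E-\hat{\mathbb E})h$ over classes with $|h|\le1$ and $\mathbb Eh^2\le\tau$. Taking $b=2$ gives $Z_c\le2\mathbb EZ_c+\sqrt{2\tau s/m}+3s/m$ with probability at least $1-e^{-s}$. For $J\ge2$, a union bound and integration over $s\ge\ln J$ yield

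$$
\mathbb E\max_cZ_c\lesssim\max_c\mathbb EZ_c+\sqrt{\frac{\tau\ln J}m}+\frac{\ln J}m .\tag{6}
$$

For $J=1$ this is trivial.

## B Appendix: Rademacher Complexity of the Examples

We prove Lemma 6. For a pair in $\mathcal P_{2,8p}$, the norm constraint and (2) give

$$
\|\bar v\|,\|z\|\le2\sqrt N,\qquad\sum_g\|z^g\|\le16pN .\tag{7}
$$

Multiplication by the labels does not change the law of the signs $\sigma_i$, so we may work with $yf$. It is a sum of three parts, whose complexities we bound separately.

*(i) The part linear in $(\alpha_1,\alpha_2,b_1,b_2)$.* This parameter vector has norm at most $\sqrt8$, and its coefficient vector has norm at most $\sqrt5$. By Cauchy–Schwarz the contribution is at most $2\sqrt{40/m}\le13/\sqrt m$.

*(ii) The part $\langle t,\bar v^g\rangle/d$ on probes.* The coefficient vector of $\bar v$ has norm $1/\sqrt d$. The contribution is at most

$$
\frac2m\cdot2\sqrt N\cdot\sqrt{m/d}=4\sqrt{n/m}.
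$$

*(iii) The part $\pm Bz_j$ on rare cases.* Its Rademacher sum is $\sum_g\langle z^g,S_g\rangle$. Here $S_g=\sum_{i\le m}\zeta_i$ is a sum of independent, identically distributed symmetric vectors in $\mathbb R^d$. Each $\zeta_i$ is zero unless case $i$ is rare with index in block $g$, which has probability $p/n$. In that event it is a uniformly chosen coordinate vector times a factor of absolute value at most 2.

Put $\mu=pm/n$. Then $\mathbb E\|S_g\|^2\le4\mu$. Expanding the square and using symmetry,

$$
\operatorname{Var}\|S_g\|^2=m\operatorname{Var}\|\zeta_1\|^2+2m(m-1)\,\mathbb E\langle\zeta_1,\zeta_2\rangle^2\le16\mu+\frac{32\mu^2}d .
$$

Let $X_g=(\|S_g\|-2\sqrt\mu)_+$. Since

$$
X_g\le\frac{\big(\|S_g\|^2-\mathbb E\|S_g\|^2\big)_+}{2\sqrt\mu},
$$

we have $\mathbb EX_g^2\le4+8\mu/d$. By (7) and Cauchy–Schwarz,

$$
\Big|\sum_g\langle z^g,S_g\rangle\Big|\le\sum_g\|z^g\|\,(2\sqrt\mu+X_g)\le32pN\sqrt\mu+2\sqrt N\Big(\sum_gX_g^2\Big)^{1/2}.
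$$

The right side does not depend on the pair. Because $p^{3/2}d=1$, its first term equals $32\sqrt{nm}$. Because $N\le m$, its second term has mean at most

$$
2\sqrt{4Nn+8pnm}\le7\sqrt{nm}.
$$

Part (iii) therefore contributes at most $78\sqrt{n/m}$. The three contributions total at most $95\sqrt{n/m}$, which proves Lemma 6. ∎
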